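\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounded sectional variation under arbitrary designs: rates in growing dimension, and learning polynomial-size DNF in time $2^{\tilde O(d^{1/4})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization over càdlàg functions with bounded sectional variation norm has been advocated for high-dimensional problems. However, the rate of \citet{BvdL} holds for fixed dimension $d$, and the exact lasso formulation has up to $(ne/d)^d$ basis functions. We study both issues with no assumption on the distribution of the covariates. For every distribution on $[0,1]^d$, we show that the unit ball of the sectional variation norm lies within $\epsilon$, in $L_2$, of a linear space of dimension $\exp\{O(d^{1/4}\log^{26}(d/\epsilon))\}$. For an empirical distribution, such a space can be computed in time polynomial in this bound and in the number of points.

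There are two consequences. First, for a fixed bound on the norm and a Lipschitz loss with quadratic curvature, the empirical risk minimizer converges faster than $n^{-1/4}$, uniformly over all designs, when $d\le(\log n)^{4-\kappa}$ for a fixed $\kappa>0$. Second, for a convex $1$-Lipschitz loss, a different estimator comes within $\epsilon$ of the best risk over the ball of radius $M\ge1$, using time and sample size $\exp\{O(d^{1/4}\log^{26}(dM/\epsilon))\}$. In particular, polynomial-size DNF formulas in $d$ variables are PAC learnable under every distribution, to inverse polynomial error, in time $2^{\tilde O(d^{1/4})}$. This improves the exponent $1/3$ of \citet{KS}. The same bound holds for agnostic learning of conjunctions.
\end{abstract}

\section{Introduction}

\paragraph{Empirical risk minimization setting.} We observe i.i.d.\ copies $O_1,\dots,O_n$ of $O=(X,Y)\sim P_0$, with $X\in[0,1]^d$. The design, that is, the law of $X$, is arbitrary. It may be discrete or singular, and its coordinates may be dependent in any way. A function $\theta$ incurs the loss $L(\theta)(x,y)=\tilde L(\theta(x),y)\ge0$. Its risk is $P_0L(\theta)$ and its empirical risk is $P_nL(\theta)$. We assume that $P_0L(0)<\infty$.

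\paragraph{Function class and estimator.} Let $\mathcal F_{d,M}$ be the set of càdlàg functions on $[0,1]^d$ whose sectional variation norm $\|\cdot\|_v$ is at most $M$. The empirical risk minimizer over $\mathcal F_{d,M}$ is the highly adaptive lasso \citep{vdL}. Its main use is to estimate nuisance functions faster than $n^{-1/4}$, which is the usual condition for efficient semiparametric inference.

\citet{BvdL} obtained the rate $n^{-1/3}(\log n)^{2(d-1)/3}$, and concluded that the method is well suited to high dimensions. Their constants depend on $d$. Even if these are ignored, their bound falls below $n^{-1/4}$ only for $d=O(\log n/\log\log n)$. Their entropy bound also requires a bounded design density. We ask what remains of this conclusion, statistically and computationally, when $d$ grows and the design is unrestricted.

\paragraph{Rate of convergence results.} Our main result, theorem \ref{thm:approx}, says that under every design the class $\mathcal F_{d,1}$ is within $\epsilon$ of a linear space whose log-dimension is $d^{1/4}$ times a power of $\log(d/\epsilon)$. For fixed $M$ and Lipschitz losses with quadratic curvature, it follows that the highly adaptive lasso beats $n^{-1/4}$ for $d$ up to $(\log n)^{4-\kappa}$, uniformly over designs (theorem \ref{thm:rate}).

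\paragraph{Computational results.} The linear space can be built from the covariates alone. For convex Lipschitz losses, this gives an estimator that competes with all of $\mathcal F_{d,M}$ in time $2^{\tilde O(d^{1/4})}$ when $M$ and $1/\epsilon$ are polynomial in $d$ (theorem \ref{thm:algo}). Here $\tilde O$ hides powers of $\log d$. Two classical problems are special cases: distribution-free PAC learning of polynomial-size formulas in disjunctive normal form (DNF), and distribution-free agnostic learning of conjunctions (corollary \ref{cor:learning}).

\paragraph{Related work and contributions.} \citet{FGS} prove rates for lattice designs and give the lasso formulation of the estimator. \citet{KG} treat a related class under bounded design densities. In both papers the constants in the rates depend on $d$.

On the computational side, \citet{KS} learn polynomial-size DNF in time $2^{\tilde O(d^{1/3})}$. \citet{RS} show that the exponent $1/3$ is optimal for exact sign representations by features chosen independently of the distribution. For agnostic learning of conjunctions, \citet{KKMS} obtain time $2^{\tilde O(d^{1/2})}$, and \citet{DKR} improve it to $2^{\tilde O(d^{1/3})}$ by adapting to the distribution. To our knowledge, $1/3$ was the best known exponent for both problems. For product or permutation-invariant distributions on $\{0,1\}^d$, conjunctions can be approximated with only $d^{O(\log(1/\epsilon))}$ features; see \citet{FK}.

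The exponent $1/4$ has appeared before. \citet{BGK} give it for the quantum communication complexity of set disjointness under product distributions, at constant error. Their protocol uses the distributions of both inputs, which here would be the covariate and the unknown conjunction. We do not use their result. What is new in theorem \ref{thm:approx} is the polylogarithmic dependence on $1/\epsilon$, the efficient construction from the covariates alone, and the treatment of real-valued coordinates.

Our proof borrows several ideas. Lemma \ref{lem:cell} is a version of the sifting argument of \citet{KM}, and step 1 of lemma \ref{lem:container} is a version of their positivity argument; see \citet{KLM} and \citet{AFKLM} for matrix forms. The rest of lemma \ref{lem:container} is in the spirit of the hypergraph container method \citep{BMS,ST}. The use of Chebyshev polynomials goes back to \citet{LN} and \citet{NS}.

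We do not know whether $1/4$ is optimal. We have not tried to reduce the constants or the powers of the logarithms, and they are far too large for practical use.

\section{Representation and approximation of the càdlàg functions with bounded sectional variation norm}

Write $\phi_u(x)=\one\{x\ge u\}$, where inequalities between vectors hold coordinatewise. The following known representation \citep{GvdLW,AD} is all that we use about the norm, and may be taken as its definition.

\begin{proposition}\label{prop:rep}
A function $f$ belongs to $\mathcal F_{d,M}$ if and only if $f=\int\phi_u\,\nu(du)$ for a signed measure $\nu$ on $[0,1]^d$ of total variation at most $M$.
\end{proposition}

It is therefore enough to approximate the functions $\phi_u$. Below, $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

\begin{theorem}\label{thm:approx}
There is a constant $C_0$ such that the following holds for all $d\ge1$ and $0<\epsilon\le1/2$, with
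\[
N=N(d,\epsilon)=\big\lfloor\exp\{C_0\,d^{1/4}\log^{26}(d/\epsilon)\}\big\rfloor .
\]
For every probability distribution $P$ on $[0,1]^d$, there are Borel sets $B_1,\dots,B_N$ such that every $f\in\mathcal F_{d,1}$ satisfies
\[
\Big\|f-\sum_{i=1}^N\beta_i\one_{B_i}\Big\|_{P,2}\le\epsilon\qquad\text{for some }\beta\in[-N,N]^N .
\]
If $P$ is the empirical distribution of $n$ points, a deterministic algorithm computes the values of the $\one_{B_i}$ at these points in time $(nN)^{O(1)}$. The sets depend only on $P$, and not on the order of the points.
\end{theorem}

The algorithm accesses real coordinates only through comparisons. The main step in the proof is a covering result on a grid. The complement of the orthant $\{x\ge u\}$ is the union of the $d$ sets $\{x_j<u_j\}$, and a point may lie in all of them. We replace this cover by an approximate one in which no point is covered more than $\sqrt d$ times.

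\begin{proposition}\label{prop:cover}
Let $\ell\ge8+\log_2d$ be an integer, $q=2^{\ell-1}$ and $\eta=2/q$. Let $P$ be a distribution on $\{0,\dots,q-1\}^d$ with support $\Omega$. There is a list $\mathcal A$ of at most $\exp(C\ell^{25})$ subsets of $\Omega$ with the following property. For each $u\in\{0,\dots,q-1\}^d$, there is a sublist $\mathcal A_u$ such that $V_u=\sum_{A\in\mathcal A_u}\one_A$ satisfies
\begin{itemize}
\item[(i)] $V_u(x)\le\sqrt d$ for all $x\in\Omega$;
\item[(ii)] $V_u(x)\ge1$ for all $x\in\Omega$ with $x\not\ge u$;
\item[(iii)] $P(x\ge u,\ V_u(x)\ge1)\le\eta d$.
\end{itemize}
If $P$ is the empirical distribution of $n$ points, $\mathcal A$ can be computed in time $n^{O(1)}\exp(C\ell^{25})$.
\end{proposition}

A polynomial of degree about $d^{1/4}\log(1/\epsilon)$ in $V_u$ then approximates $\phi_u$. Only $\mathcal A$ has to be computed; the sublists $\mathcal A_u$ serve in the analysis.

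\section{Rate of convergence under Lipschitz losses}

Let $\Theta\subseteq\mathcal F_{d,M}$. Let $\theta_0$ minimize $P_0L(\theta)$ over $\Theta$, and let $\hat\theta_n$ minimize $P_nL(\theta)$ over $\Theta$. The loss-based dissimilarity is $\Delta(\theta)=\{P_0L(\theta)-P_0L(\theta_0)\}^{1/2}$.

\begin{assumption}[Lipschitz loss]\label{as:lip}
For every $y$, the map $t\mapsto\tilde L(t,y)$ is $K$-Lipschitz on $[-M,M]$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
For every $\theta\in\Theta$, $\|\theta-\theta_0\|_{P_0,2}\le K\Delta(\theta)$.
\end{assumption}

\begin{theorem}\label{thm:rate}
Suppose that assumptions \ref{as:lip} and \ref{as:curv} hold, that $n\ge3$, and that $d\le(\log n)^4$. For a small absolute constant $c>0$, set
\[
\delta_n=n^{-1/4}(\log n)^4\exp\big\{-c\,(d^{-1/4}\log n)^{1/26}\big\}.
\]
Then $\Pr\{\Delta(\hat\theta_n)>t\delta_n\}\le C(K,M)/t$ for all $t\ge1$, where $C(K,M)$ depends only on $K$ and $M$. In particular, if $K$, $M$ and $\kappa>0$ are fixed and $d\le(\log n)^{4-\kappa}$, then
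\[
\|\hat\theta_n-\theta_0\|_{P_0,2}=o_P(n^{-1/4}),
\]
uniformly over all $P_0$ that satisfy the assumptions.
\end{theorem}

For fixed $d$, this bound is weaker than that of \citet{BvdL}. Its point is the uniformity in the dimension and the design.

\section{A computable estimator under convex Lipschitz losses}

\begin{assumption}[Convex loss]\label{as:convex}
For every $y$, the map $t\mapsto\tilde L(t,y)$ is convex and $1$-Lipschitz on $\mathbb R$. A measurable subgradient $\tilde L'(t,y)$ can be evaluated at unit cost.
\end{assumption}

Fix $M\ge1$ and $0<\epsilon\le1/2$, and set
\[
N=N\big(d,\epsilon/(4M)\big),\qquad n=\lceil2MN^2/\epsilon\rceil^2,\qquad\gamma=MN/\sqrt n .
\]
To predict at a point $x$, apply theorem \ref{thm:approx}, with accuracy $\epsilon/(4M)$, to the empirical distribution of $X_1,\dots,X_n,x$. Let $h=(\one_{B_1},\dots,\one_{B_N})$ be the resulting feature map. Starting from $\beta^1=0$, compute
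\[
\beta^{t+1}=\beta^t-\gamma\,\tilde L'\big(\ip{\beta^t}{h(X_t)},Y_t\big)\,h(X_t),\qquad\text{and return}\qquad\tilde\theta_n(x)=\frac1n\sum_{t=1}^n\ip{\beta^t}{h(x)} .
\]

\begin{theorem}\label{thm:algo}
Under assumption \ref{as:convex}, for every $P_0$,
\[
E\,P_0L(\tilde\theta_n)\le\inf_{\theta\in\mathcal F_{d,M}}P_0L(\theta)+\epsilon .
\]
The sample size $n$, and the number of operations needed to evaluate $\tilde\theta_n$ at a point, are at most $\exp\{Cd^{1/4}\log^{26}(dM/\epsilon)\}$.
\end{theorem}

The model need not be well specified. Note that $\tilde\theta_n$ is not the empirical risk minimizer. It need not belong to $\mathcal F_{d,M}$, and we do not claim the rate of theorem \ref{thm:rate} for it.

\section{Applications of theorems \ref{thm:rate} and \ref{thm:algo}}

\subsection{Least-squares and logistic regression}

Take $\Theta=\mathcal F_{d,M}$, and consider either the square loss with $|Y|\le M$ or the logistic loss. Both are Lipschitz and strongly convex on $[-M,M]$, with constants that depend only on $M$. Since $\Theta$ is convex, first-order optimality of $\theta_0$ gives assumption \ref{as:curv}, as in appendix C of \citet{BvdL}.

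\begin{corollary}
Fix $M$ and $\kappa>0$. In both settings, if $d\le(\log n)^{4-\kappa}$, then $\|\hat\theta_n-\theta_0\|_{P_0,2}=o_P(n^{-1/4})$ uniformly over $P_0$.
\end{corollary}

\subsection{DNF formulas, conjunctions and unions of boxes}

A box is a product of closed subintervals of $[0,1]$. On $\{0,1\}^d$, a conjunction of literals is the indicator of a box, and an $s$-term DNF formula is the indicator of a union of $s$ boxes.

\begin{corollary}\label{cor:learning}
Let $X$ have any distribution on $[0,1]^d$, let $Y\in\{0,1\}$, and let $0<\epsilon,\zeta\le1/2$. From i.i.d.\ observations one can produce, with probability at least $1-\zeta$, a classifier with the following guarantee.
\begin{itemize}
\item[(a)] If $Y$ is the indicator that $X$ lies in an unknown union of at most $s$ boxes, where $s\ge1$ is given, the error is at most $\epsilon$. The running time is at most $\exp\{Cd^{1/4}\log^{26}(ds/\epsilon)\}\log^2(1/\zeta)$.
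\item[(b)] With no assumption on $Y$, the error exceeds that of the best box by at most $\epsilon$. The running time is at most $\exp\{Cd^{1/4}\log^{26}(d/\epsilon)\}\log^2(1/\zeta)$.
\end{itemize}
The classifiers can be evaluated within the same time bounds.
\end{corollary}

Part (a) is compatible with the lower bound of \citet{RS}, because our features depend on the distribution.

\appendix

\section{Proof of the covering result (proposition \ref{prop:cover})}

\subsection{Overview and preliminary lemmas}

We argue by induction on the number $m$ of coordinates. We split a problem on $m$ coordinates into problems on smaller coordinate sets $T'$, so that $\sum\sqrt{|T'|}\le\sqrt m/2$ over the subproblems used for any given pair $(x,u)$.

To do so, we attach to each point $x$ a set of unresolved coordinates, and pass to a cell on which two independent such sets rarely have an unusually large overlap (lemma \ref{lem:cell}). There are then two cases. If the unresolved sets concentrate on a small $T'$, we split $T'$ off. If they do not, then for every orthant of non-negligible probability, the coordinates at which it is often violated have a cheap cover by sets from a short list (lemma \ref{lem:container}).

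Throughout this appendix, $\ell$, $q$ and $\eta=2^{2-\ell}$ are as in proposition \ref{prop:cover}, and
\[
r=2\ell,\qquad\delta=2^{-10}\ell^{-5},\qquad R=r/\delta^2=2^{21}\ell^{11}.
\]
The set $T\subseteq\{1,\dots,d\}$ has $m\ge1$ elements, so that $\sum_{s\le m}1/s\le1+\log_2m\le\ell$. Norms of vectors and tensors are Euclidean. We write $y(T')=\sum_{j\in T'}y_j$. A \emph{top set} of $g\in\mathbb R^T$ is the set of indices of its $s$ largest entries, for some $1\le s\le m$, with ties broken by index.

\begin{lemma}\label{lem:elementary}
(a) If $g,y\in[0,\infty)^T$ and $\|g\|\le1$, then some top set $T'$ of $g$ satisfies $y(T')\ge\sqrt{|T'|/\ell}\,\ip gy$.

(b) If $T\supseteq J_0\supseteq J_1\supseteq\cdots$, then $\sum_{i:J_i\ne\emptyset}|J_i\setminus J_{i+1}|/|J_i|\le\ell$.
\end{lemma}

\begin{proof}
(a) Order the indices so that $g_1\ge\dots\ge g_m$, and put $g_{m+1}=0$. Let $T_s$ be the top set of size $s$, and let $\omega=\max_sy(T_s)/\sqrt s$. By summation by parts and the Cauchy--Schwarz inequality,
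\[
\ip gy=\sum_s(g_s-g_{s+1})\,y(T_s)\le\omega\sum_sg_s\big(\sqrt s-\sqrt{s-1}\big)\le\omega\Big(\sum_{s\le m}\frac1s\Big)^{1/2}\le\omega\sqrt\ell .
\]
(b) The $i$-th term is at most the sum of $1/s$ over $|J_{i+1}|<s\le|J_i|$.
\end{proof}

\begin{lemma}[A regular cell]\label{lem:cell}
Let $Q_0$ be a distribution with finite support $\Omega_0$. Let $\mathcal U$ be a set of size $D\ge2$, and let $z:\Omega_0\to\{0,1\}^{\mathcal U}\setminus\{0\}$. Put $k=R^2\lceil\log_2D\rceil$. There is a set $W\subseteq\Omega_0$ with $Q_0(W)\ge D^{-2k}$ such that, for independent $x,x'$ with law $Q=Q_0(\cdot\mid W)$,
\begin{equation}\label{eq:regular}
E\ip{z(x)}{z(x')}^R\le2\|\mu\|^{2R},\qquad\text{where }\mu=Ez(x).
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $W\subseteq\Omega_0$, let $\mu_W$ be the conditional mean of $z$ given $W$, and let $\Phi(W)=Q_0(W)\|\mu_W\|^{2k}$. Put $\Phi(\emptyset)=0$. The entries of $\mu_W$ lie in $[0,1]$ and sum to at least $1$, so $1/D\le\|\mu_W\|^2\le D$. For a tuple $S$ of elements of $\mathcal U$, let $W_S$ be the set of $x\in W$ with $z(x)_s=1$ for every entry $s$ of $S$.

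Start from $W=\Omega_0$. As long as some tuple $S$ of length less than $R$ has $\Phi(W_S)>2\Phi(W)$, replace $W$ by $W_S$. Initially $\Phi\ge D^{-k}$, and always $\Phi(W)\le Q_0(W)D^k$. Hence there are at most $2k\log_2D$ replacements, and the final set satisfies $Q_0(W)\ge D^{-2k}$.

For this set, write $p_S=Q(W_S)$ and
\[
\Lambda_i=E\ip{z(x)}{z(x')}^i=\sum_{S\in\mathcal U^i}p_S^2 .
\]
Fix $0\le i<R$, and let the sums below range over $S\in\mathcal U^i$ with $p_S>0$. The stopping rule gives $\|\mu_{W_S}\|^2\le(2/p_S)^{1/k}\|\mu\|^2$. By Jensen's inequality,
\[
\frac{\Lambda_{i+1}}{\Lambda_i}=\sum_S\frac{p_S^2}{\Lambda_i}\|\mu_{W_S}\|^2\le\|\mu\|^2\Big(\frac{2\sum_Sp_S}{\Lambda_i}\Big)^{1/k}.
\]
Since $z$ never vanishes, $\sum_Sp_S\ge1$. Thus $\sum_Sp_S\le(\sum_Sp_S)^2\le D^i\Lambda_i$, and $\Lambda_{i+1}/\Lambda_i\le\|\mu\|^2D^{R/k}$. Multiplying over $i<R$ gives $\Lambda_R\le\|\mu\|^{2R}D^{R^2/k}\le2\|\mu\|^{2R}$.
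\end{proof}

\begin{lemma}[Containers]\label{lem:container}
Let $Q$, $z$ and $\mu$ be as in lemma \ref{lem:cell}, and suppose that $\mathcal U$ is partitioned into blocks $\mathcal U_j$, $j\in T$. There are a set $G\subseteq W$ with $Q(G)\ge3/4$, and a family $\mathcal T$ of at most $rm^r$ nonempty subsets of $T$, with the following property.

Let $\tau>0$ and $\emptyset\ne J\subseteq T$. For $j\in J$, let $b_j$ be a vector supported on $\mathcal U_j$ with $\|b_j\|^2\le\ell$ and $\ip\mu{b_j}\ge\tau$. If
\begin{equation}\label{eq:avoid}
Q\big(x\in G\text{ and }\ip{z(x)}{b_j}=0\text{ for all }j\in J\big)\ge\eta/2,
\end{equation}
then some $T'\in\mathcal T$ satisfies
\[
\frac{|J\cap T'|}{|J|}\ge\frac{\tau\sqrt{|T'|}}{2\ell\delta\|\mu\|}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A tensor of small norm.} Write $z=a\mu+z^\perp$, where $a=\ip z\mu/\|\mu\|^2$. Then $a\ge0$, $Ea=1$ and $\ip{z^\perp}\mu=0$. Define the tensors $H_i=E[a^{R-i}(z^\perp)^{\otimes i}]$ for $0\le i\le R$. Since
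\[
\ip{z(x)}{z(x')}=a(x)a(x')\|\mu\|^2+\ip{z^\perp(x)}{z^\perp(x')},
\]
the binomial theorem and independence give
\[
E\ip{z(x)}{z(x')}^R=\sum_{i=0}^R\binom Ri\|\mu\|^{2(R-i)}\|H_i\|^2 .
\]
All terms are nonnegative. Apply \eqref{eq:regular} to the terms $i=0$ and $i=r$. As $\binom Rr\ge(R/r)^r=\delta^{-2r}$, we obtain
\begin{equation}\label{eq:small}
Ea^R\le\sqrt2,\qquad\|H_r\|\le\sqrt2\,(\delta\|\mu\|)^r .
\end{equation}

\textbf{Step 2: The set $G$.} Let $y=1+R(a-1)$. Then $Ey=1$, and $y^+\le a^R$ by Bernoulli's inequality. Hence $Ey^-\le\sqrt2-1<1/2$, and $Q(y<-2)\le1/4$. Take $G=\{y\ge-2\}=\{a\ge1-3/R\}$. Since $R\ge12$, we have $a^R\ge(3/4)^{12}\ge1/32$ on $G$.

\textbf{Step 3: The family $\mathcal T$.} For $\sigma=(j_1,\dots,j_i)\in T^i$ with $0\le i\le r$, let $w(\sigma)$ be the norm of the restriction of $H_r$ to $\mathcal U_{j_1}\times\dots\times\mathcal U_{j_i}\times\mathcal U^{r-i}$. For the empty tuple, $w$ equals $\|H_r\|$. For $i<r$, we have $w(\sigma)^2=\sum_{j\in T}w(\sigma,j)^2$. Therefore the vector
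\[
g_\sigma=\big(w(\sigma,j)/w(\sigma)\big)_{j\in T},
\]
taken to be zero if $w(\sigma)=0$, has norm at most $1$. Let $\mathcal T$ consist of the top sets of all the $g_\sigma$. There are at most $rm^r$ of them.

\textbf{Step 4: Checking the property.} Let $b=\sum_{j\in J}b_j$. On the event in \eqref{eq:avoid}, we have $\ip{z^\perp}b=-a\ip\mu b$. Since $r$ is even and $a\ge0$,
\[
\ip{H_r}{b^{\otimes r}}=E\big[a^{R-r}\ip{z^\perp}b^r\big]\ge\frac\eta{64}\,(\tau|J|)^r .
\]
Now let $\Gamma=\max_\sigma g_\sigma(J)$. Expand $b^{\otimes r}$ into blocks, apply the Cauchy--Schwarz inequality in each block, and sum over $j_r,\dots,j_1$ in turn. This gives
\[
\ip{H_r}{b^{\otimes r}}\le\ell^{r/2}\sum_{\sigma\in J^r}w(\sigma)\le\ell^{r/2}\,\Gamma^r\|H_r\| .
\]
We have $\eta/(64\sqrt2)\ge2^{-\ell-5}\ge2^{-r}$. The last two displays and \eqref{eq:small} therefore give
\[
\Gamma\ge\frac{\tau|J|}{2\sqrt\ell\,\delta\|\mu\|}.
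\]
Apply lemma \ref{lem:elementary}(a) to a maximizing $g_\sigma$ and to the indicator vector of $J$.
\end{proof}

\subsection{The splitting step}

\begin{lemma}\label{lem:split}
Let $P$ be a distribution on $\{0,\dots,q-1\}^d$ with support $\Omega$, and let $m=|T|\ge2$. There are two lists, each of length at most $\exp(C\ell^{24})$: a list of \emph{flags}, which are subsets of $\Omega$, and a list of \emph{children}, which are pairs $(\Omega',T')$ of nonempty sets with $\Omega'\subseteq\Omega$, $T'\subseteq T$ and $|T'|\le m/4$. For each $u\in\{0,\dots,q-1\}^d$, one can select flags and children so that:
\begin{itemize}
\item[(a)] Each $x\in\Omega$ lies in at most $2+\log_2m$ flags. The sum of $\sqrt{|T'|}$ over the selected children with $x\in\Omega'$ is at most $\sqrt m/2$.
\item[(b)] If $x\in\Omega$, $j\in T$ and $x_j<u_j$, then $x$ lies in a selected flag, or $(x,j)\in\Omega'\times T'$ for a selected child.
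\item[(c)] $P(x_T\ge u_T\text{ and $x$ lies in a selected flag})\le(2+\log_2m)\,\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction of the lists.} This step does not involve $u$. Each $x\in\Omega$ carries a set $\rho(x)$ of unresolved coordinates, initially equal to $T$. We perform the following round as long as $P(\rho(x)\ne\emptyset)>\eta$.

Choose a power of two $v\ge1$ such that $\Omega_0=\{x:v\le|\rho(x)|<2v\}$ has probability at least $\eta/\ell$. Let $\mathcal U$ be the set of pairs $(j,I)$, where $j\in T$ and $I$ is a dyadic subinterval of $\{0,\dots,q-1\}$. Let $\mathcal U_j$ consist of the pairs with first entry $j$. The dyadic intervals have $\ell$ possible lengths, and $D=|\mathcal U|\le2^{2\ell}$. Define
\[
z(x)_{j,I}=\one\{j\in\rho(x),\ x_j\in I\}.
\]
Apply lemma \ref{lem:cell} to $z$ and $Q_0=P(\cdot\mid\Omega_0)$, and obtain $W$, $Q$ and $\mu$. The round has one of two types.

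\emph{Type 1: $\|\mu\|>16\ell^2v/\sqrt m$.} Let $\alpha_j=Q(j\in\rho(x))$. For each $j$ and each interval length, the entries $\mu_{j,I}$ sum to $\alpha_j$. Thus $\|\mu\|^2\le\ell\|\alpha\|^2$. Lemma \ref{lem:elementary}(a), with $g=\alpha/\|\alpha\|$ and $y=\alpha$, gives a top set $T'$ of $\alpha$ such that
\[
E_Q|\rho(x)\cap T'|=\alpha(T')\ge\sqrt{|T'|}\,\|\mu\|/\ell\ge16\ell v\sqrt{|T'|/m}.
\]
Let $\Omega'=\{x\in W:|\rho(x)\cap T'|\ge\alpha(T')/2\}$. Since $|\rho(x)|<2v$ on $W$, we have $Q(\Omega')\ge\alpha(T')/(4v)\ge1/m$, and
\begin{equation}\label{eq:type1}
\frac{|\rho(x)\cap T'|}{|\rho(x)|}\ge4\ell\sqrt{|T'|/m}\qquad\text{for all }x\in\Omega'.
\end{equation}
In particular $|T'|\le m/4$. Add the child $(\Omega',T')$, and remove $T'$ from $\rho(x)$ for all $x\in\Omega'$.

\emph{Type 2: $\|\mu\|\le16\ell^2v/\sqrt m$.} Let $G$ and $\mathcal T$ be given by lemma \ref{lem:container}. For $j\in T$, put
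\[
\tau=\frac v{8m},\qquad p_j(t)=Q\big(j\in\rho(x),\ x_j<t\big),\qquad t_j=\max\{t\in\{0,\dots,q-1\}:p_j(t)<\tau\}.
\]
Let $\rho'(x)=\{j\in\rho(x):x_j<t_j\}$. Then $E_Q|\rho'(x)|\le v/8$. By Markov's inequality, the set
\[
F=\{x\in G:|\rho'(x)|\le v/2\}
\]
has $Q(F)\ge1/2$. Add the flag $F$, and add the children $(F,T')$ for all $T'\in\mathcal T$ with $|T'|\le m/4$. Replace $\rho(x)$ by $\rho'(x)$ for all $x\in F$.

Each round decreases $E_P|\rho(x)|$ by at least $(\eta/\ell)D^{-2k}/m$, where $k=O(\ell^{23})$. There are therefore at most $\exp(C\ell^{24})$ rounds. Each adds at most $rm^r\le\exp(C\ell^2)$ children. After the last round, add the flag $F_0=\{x:\rho(x)\ne\emptyset\}$, which has probability at most $\eta$.

A round of type 2 at least halves $|\rho(x)|$ for every $x\in F$. Hence each $x$ lies in at most $1+\log_2m\le\ell$ flags other than $F_0$. This proves the first claim in (a).

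\medskip
\textbf{Step 2: Selection for a given $u$.} Select $F_0$ and all children from rounds of type 1. Consider now a round of type 2, with $\rho$ and $z$ as they were at its start. If
\begin{equation}\label{eq:flag}
P(x\in F,\ x_T\ge u_T)\le\eta P(F),
\end{equation}
select the flag $F$ and no child from this round.

Suppose instead that \eqref{eq:flag} fails, and let $J_0=\{j\in T:p_j(u_j)\ge\tau\}$. We will cover $J_0$ by sets of $\mathcal T$. For $j\in J_0$, write $\{0,\dots,u_j-1\}$ as a disjoint union of at most $\ell$ dyadic intervals $I$, and let $b_j$ be the indicator vector of the corresponding pairs $(j,I)$. Then
\[
\|b_j\|^2\le\ell,\qquad\ip{z(x)}{b_j}=\one\{j\in\rho(x),\ x_j<u_j\},\qquad\ip\mu{b_j}=p_j(u_j)\ge\tau .
\]
Since \eqref{eq:flag} fails, $F\subseteq G$ and $Q(F)\ge1/2$, condition \eqref{eq:avoid} holds for every nonempty $J\subseteq J_0$. For each such $J$, lemma \ref{lem:container} gives $T'\in\mathcal T$ with
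\begin{equation}\label{eq:type2}
\frac{|J\cap T'|}{|J|}\ge\frac{(v/8m)\sqrt{|T'|}}{2\ell\delta\cdot16\ell^2v/\sqrt m}=4\ell^2\sqrt{|T'|/m}.
\end{equation}
The left side is at most $1$, so $|T'|\le m/4$ and $(F,T')$ is a child. Starting from $J=J_0$, select this child, replace $J$ by $J\setminus T'$, and repeat until $J$ is empty.

\medskip
\textbf{Step 3: Checking (a), (b) and (c).} Fix $x\in\Omega$. By \eqref{eq:type1} and lemma \ref{lem:elementary}(b), applied to the successive values of $\rho(x)$, the children of type 1 contribute at most $\sqrt m/4$ to the sum in (a). By \eqref{eq:type2} and the same lemma, a round of type 2 contributes at most $\sqrt m/(4\ell)$. At most $\ell$ rounds of type 2 have $x\in F$. This proves (a).

For (b), suppose that $x_j<u_j$ and $x\notin F_0$. Then $j$ was removed from $\rho(x)$ in some round. If that round has type 1, its child is selected and $(x,j)\in\Omega'\times T'$. If it has type 2, then $x\in F$ and $t_j\le x_j<u_j$. By maximality of $t_j$, we have $p_j(u_j)\ge\tau$. So either $F$ is selected, or $j$ belongs to $J_0$ and is covered by a selected child $(F,T')$.

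Finally, \eqref{eq:flag} bounds the probability in (c) by $\eta+\eta\sum_FP(F)$, where the sum is over the rounds of type 2. This sum is at most $1+\log_2m$.
\end{proof}

\subsection{Proof of proposition \ref{prop:cover}}

\begin{proof}
We prove the following statement by induction on $m=|T|$, with $\ell$ fixed. For every distribution $P$ on the grid, there is a list of subsets of its support, and a sublist for each $u$, such that on the support
\begin{equation}\label{eq:induction}
V_u\le\sqrt m,\qquad V_u(x)\ge1\ \text{ if }x_T\not\ge u_T,\qquad P(x_T\ge u_T,\ V_u(x)\ge1)\le\eta m .
\end{equation}
If $m<1024$, list the $q^m$ sets $\{x:x_T=y\}$, and select those with $y\not\ge u_T$.

If $m\ge1024$, then $2+\log_2m\le\sqrt m/2$. Apply lemma \ref{lem:split}. For each child $(\Omega',T')$, apply the induction hypothesis to $P(\cdot\mid\Omega')$ and $T'$; this gives a list of subsets of $\Omega'$. Our list consists of the flags and of the lists of all the children. The sublist for $u$ consists of the selected flags and of the sublists for $u$ of the selected children.

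By (a), $V_u\le\sqrt m/2+\sqrt m/2$. By (b), the second claim in \eqref{eq:induction} holds. Next, $x_T\ge u_T$ implies $x_{T'}\ge u_{T'}$. By (c) and the induction hypothesis, the probability in \eqref{eq:induction} is thus at most
\[
\frac{\eta\sqrt m}2+\eta\sum_{\text{selected}}P(\Omega')\,|T'|\le\frac{\eta\sqrt m}2+\eta\,E_P\Big(\sum_{\text{selected}}\one_{\Omega'}\sqrt{|T'|}\Big)^2\le\frac{\eta\sqrt m}2+\frac{\eta m}4\le\eta m .
\]
This proves \eqref{eq:induction}. Take $T=\{1,\dots,d\}$. The recursion has depth at most $\ell$ and branching at most $\exp(C\ell^{24})$, so $|\mathcal A|\le\exp(C\ell^{25})$.

It remains to bound the running time for an empirical distribution on $n$ points. Every distribution in the recursion is the empirical distribution of a subset of these points. The search in lemma \ref{lem:cell} makes $O(\ell^{24})$ passes, each through at most $RD^R\le\exp(C\ell^{12})$ tuples. The tensor $H_r$ has at most $D^r\le\exp(C\ell^2)$ entries, each of which is an average over the points. The set $G$ is defined by an explicit inequality, and $\mathcal T$ is obtained by sorting the numbers $w(\sigma,j)^2$. In a round of type 1, we may take the top set that maximizes $\alpha(T')^2/|T'|$. After squaring, all comparisons are between rational numbers of bit length at most $n^{O(1)}\exp(C\ell^2)$. Summing over the rounds and over the recursion gives the claimed time.
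\end{proof}

\section{Proof of theorem \ref{thm:approx}}

\begin{proof}
Let $\ell=8+\lceil\log_2(d/\epsilon^2)\rceil$, $q=2^{\ell-1}$ and $\eta=2/q$. Then $\ell\le C\log(d/\epsilon)$ and $\eta d\le\epsilon^2/64$.

\medskip
\textbf{Step 1: Reduction to a grid.} For each coordinate, take the lower quantiles of orders $\eta,2\eta,\dots,1-\eta$ of its marginal law. These points, as singletons, and the intervals that remain partition $[0,1]$ into fewer than $q$ cells. Each cell is a singleton or has probability at most $\eta$. Number the cells from left to right, starting at $0$, and let $\bar x$ be the vector of cell numbers of $x$.

The events $\{x\ge u\}$ and $\{\bar x\ge\bar u\}$ can differ only if some $x_j$ lies in the same non-singleton cell as $u_j$. For each $u$, this has probability at most $\eta d$. Apply proposition \ref{prop:cover} to the law of $\bar x$.

\medskip
\textbf{Step 2: A polynomial in $V_u$.} Let $w=\lceil\sqrt d\rceil+1$ and $k=\lceil\sqrt w\log(4/\epsilon)\rceil$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put
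\[
p(t)=\mathsf T_k\Big(\frac{w+1-2t}{w-1}\Big)\Big/\mathsf T_k\Big(\frac{w+1}{w-1}\Big).
\]
The denominator is at least $\frac12\big(\frac{\sqrt w+1}{\sqrt w-1}\big)^k\ge\frac12e^{2k/\sqrt w}\ge2/\epsilon$. Hence $p(0)=1$ and $|p|\le\epsilon/2$ on $[1,w]$.

Let $g_u(x)=p(V_{\bar u}(\bar x))$. By (i), $|g_u|\le1$ almost surely. By (ii), (iii) and step 1, $|\phi_u-g_u|\le\epsilon/2$ outside an event of probability at most $2\eta d$. Therefore
\[
\|\phi_u-g_u\|_{P,2}^2\le\epsilon^2/4+8\eta d\le\epsilon^2 .
\]

\textbf{Step 3: Counting the features.} For integers $0\le t\le w$, Newton's formula gives
\[
p(t)=\sum_{i\le\min(k,w)}\pi_i\binom ti,\qquad\text{where}\quad\pi_i=\sum_{s=0}^i(-1)^{i-s}\binom isp(s)\quad\text{and}\quad|\pi_i|\le2^k .
\]
Moreover, $\binom{V_{\bar u}}i$ is the sum of the indicators of all intersections of $i$ entries of $\mathcal A_{\bar u}$. Let $B_1,B_2,\dots$ be the preimages under $x\mapsto\bar x$ of all intersections of at most $k$ entries of $\mathcal A$, listed with repetition and including the empty intersection. There are at most $(|\mathcal A|+1)^k$ of them, and $g_u$ is a linear combination of their indicators with coefficients in $[-2^k,2^k]$.

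Since $k\le Cd^{1/4}\ell$, both $(|\mathcal A|+1)^k$ and $2^k$ are at most $N$ when $C_0$ is large enough. Pad the list with empty sets. If $f=\int\phi_u\,\nu(du)$ as in proposition \ref{prop:rep}, then $\int g_u\,\nu(du)$ is the required approximation, by Minkowski's inequality.

For an empirical distribution, first sort the points lexicographically, and then make every choice in the construction by a fixed rule. The output then depends only on $P$. The time bound follows from proposition \ref{prop:cover}.
\end{proof}

\section{Proof of theorem \ref{thm:rate}}

Expectations of suprema are outer expectations where necessary. We use the following maximal inequality.

\begin{lemma}[Corollary 5.1 in \citealp{CCK}]\label{lem:maximal}
Let $\mathcal G$ be a class of functions bounded by $b$, with $\sup_{g\in\mathcal G}Pg^2\le\sigma^2\le b^2$. Suppose that, for some $A\ge e$ and $v\ge1$, every finitely supported distribution $Q$ and every $0<s\le1$, the class $\mathcal G$ can be covered by $(A/s)^v$ balls of radius $sb$ in $L_2(Q)$. Then
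\[
E\sup_{g\in\mathcal G}|(P_n-P)g|\le C\bigg(\sigma\sqrt{\frac{v\log(Ab/\sigma)}n}+\frac{bv\log(Ab/\sigma)}n\bigg).
\]
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:rate}]
\textbf{Step 1: Choice of a subspace.} Take $c\le1/16$ with $C_0(2c)^{26}\le1/4$, and set
\[
\lambda=2c\,(d^{-1/4}\log n)^{1/26},\qquad\epsilon=\min(1/2,\,de^{-\lambda}).
\]
Then $\lambda\le\frac18\log n$, $\epsilon\ge n^{-1/8}/2$ and $\delta_n^2=n^{-1/2}(\log n)^8e^{-\lambda}$. There is a linear space of bounded functions, of dimension $N\le n^{1/4}$ in $L_2(P_0)$, whose distance to every $\phi_u$ is at most $\epsilon$. If $\epsilon<1/2$, this follows from theorem \ref{thm:approx}. If $\epsilon=1/2$, the constant functions suffice.

Let $e_1,\dots,e_N$ be an orthonormal basis of this space, and let $\Pi$ be the orthogonal projection onto it. Put
\[
U=\sqrt N/\epsilon\le2n^{1/4},\qquad G=\Big\{x:\sum_ie_i(x)^2\le U^2\Big\},\qquad\psi_u=\phi_u-\one_G\,\Pi\phi_u .
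\]
By Markov's inequality, $P_0(G^c)\le\epsilon^2$. Hence $\|\psi_u\|_{P_0,2}\le2\epsilon$. Also $|\one_G\Pi f|\le U\|f\|_{P_0,2}$ for every $f$, so that $|\psi_u|\le2U$.

\medskip
\textbf{Step 2: Bounding the modulus of continuity.} For every distribution $Q$,
\[
\|\psi_u-\psi_{u'}\|_{Q,2}\le3U\,\|\phi_u-\phi_{u'}\|_{(P_0+Q)/2,\,2}.
\]
The orthants have VC dimension $d$. By theorem 2.6.4 of \citet{vdVW}, their $L_2$ covering numbers at radius $s$ are at most $(C/s)^{Cd}$ under any distribution. Let $\xi_1,\dots,\xi_n$ be independent random signs. Lemma \ref{lem:maximal} and $d\le(\log n)^4$ give
\[
E\sup_u|P_n\xi\psi_u|\le C\Big(\epsilon\sqrt{d\log n/n}+n^{-3/4}d\log n\Big)\le C\delta_n^2 .
\]
Let $\theta\in\Theta$ have $\Delta(\theta)\le s$, and put $f=\theta-\theta_0$. By proposition \ref{prop:rep}, $f=\one_G\Pi f+\int\psi_u\,\nu(du)$, where $\nu$ has total variation at most $2M$. By assumption \ref{as:curv},
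\[
|P_n\xi f|\le Ks\Big\{\sum_i(P_n\xi\one_Ge_i)^2\Big\}^{1/2}+2M\sup_u|P_n\xi\psi_u| .
\]
The square root has expectation at most $\sqrt{N/n}\le\delta_n$. Symmetrization and the contraction inequality, which applies by assumption \ref{as:lip}, now give
\begin{equation}\label{eq:modulus}
E\sup_{\Delta(\theta)\le s}\big|(P_n-P_0)(L(\theta)-L(\theta_0))\big|\le C(K,M)\,(s\delta_n+\delta_n^2).
\end{equation}

\textbf{Step 3: Peeling.} If $s/2<\Delta(\hat\theta_n)\le s$, the supremum in \eqref{eq:modulus} is at least $s^2/4$, because $P_nL(\hat\theta_n)\le P_nL(\theta_0)$. For $s=2^jt\delta_n$, Markov's inequality bounds the probability of this event by $C(K,M)2^{-j}/t$. Summing over $j\ge1$ gives the first claim.

If $d\le(\log n)^{4-\kappa}$, then $n^{1/4}\delta_n\le(\log n)^4\exp\{-c(\log n)^{\kappa/104}\}\to0$. The second claim follows from assumption \ref{as:curv}.
\end{proof}

\section{Proofs of theorem \ref{thm:algo} and corollary \ref{cor:learning}}

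\begin{proof}[Proof of theorem \ref{thm:algo}]
Let $(X_{n+1},Y_{n+1})$ be a new observation, and take $x=X_{n+1}$. Write $L_t(\beta)=\tilde L(\ip\beta{h(X_t)},Y_t)$ for $1\le t\le n+1$.

\medskip
\textbf{Step 1: Exchangeability.} The feature map $h$ depends only on the empirical distribution of $X_1,\dots,X_{n+1}$. The vector $\beta^t$ depends only on $h$ and on the first $t-1$ observations. Exchanging observations $t$ and $n+1$ changes neither of them, so $EL_{n+1}(\beta^t)=EL_t(\beta^t)$. By convexity,
\[
E\,P_0L(\tilde\theta_n)\le\frac1n\sum_{t=1}^nEL_t(\beta^t).
\]

\textbf{Step 2: A comparison vector.} Fix $\theta\in\mathcal F_{d,M}$. For each sample, theorem \ref{thm:approx} gives a vector $\beta$ with $\|\beta\|^2\le M^2N^3$ and
\[
\frac1n\sum_{t=1}^n\big|\theta(X_t)-\ip\beta{h(X_t)}\big|\le\frac{n+1}n\cdot\frac\epsilon4\le\frac\epsilon2 .
\]
Thus $n^{-1}\sum_{t\le n}L_t(\beta)\le P_nL(\theta)+\epsilon/2$.

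\medskip
\textbf{Step 3: Regret.} We use the argument of \citet{Z}. Convexity and $\|h(X_t)\|^2\le N$ give
\[
\|\beta^{t+1}-\beta\|^2\le\|\beta^t-\beta\|^2-2\gamma\{L_t(\beta^t)-L_t(\beta)\}+\gamma^2N .
\]
Summing over $t$,
\[
\frac1n\sum_{t=1}^n\{L_t(\beta^t)-L_t(\beta)\}\le\frac{M^2N^3}{2\gamma n}+\frac{\gamma N}2=\frac{MN^2}{\sqrt n}\le\frac\epsilon2 .
\]
The three steps give $E\,P_0L(\tilde\theta_n)\le P_0L(\theta)+\epsilon$. The bounds on the sample size and on the number of operations follow from theorem \ref{thm:approx}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:learning}]
Replace $X$ by $(X,1-X)\in[0,1]^{2d}$. The indicator of a box then becomes a function $\phi_u$. We first construct, in each case, a classifier whose expected error is at most $e_*+\epsilon/4$. Here $e_*=0$ in (a), and $e_*$ is the infimum of the errors of boxes in (b).

(a) Write $Y=\max_i\phi_{u^i}(X)$, where $i$ takes at most $s$ values. The function $\theta=2\sum_i\phi_{u^i}-1$ belongs to $\mathcal F_{2d,2s+1}$, and $(2Y-1)\theta(X)\ge1$. It therefore has zero risk for the hinge loss $\tilde L(t,y)=(1-(2y-1)t)^+$. This loss satisfies assumption \ref{as:convex}, and it bounds the classification loss of $\one\{t\ge0\}$. Apply theorem \ref{thm:algo} with accuracy $\epsilon/4$, and use the classifier $\one\{\tilde\theta_n\ge0\}$.

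(b) Apply theorem \ref{thm:algo} with $M=1$, the loss $|t-y|$ and accuracy $\epsilon/8$. For this loss, the risk of $\phi_u$ is its classification error. Clipping $\tilde\theta_n$ to $[0,1]$ does not increase its risk. Compare the clipped function with a threshold drawn uniformly from $\{1/k,2/k,\dots,1\}$, where $k=\lceil8/\epsilon\rceil$. The resulting classifier has expected error at most $e_*+\epsilon/8+1/k\le e_*+\epsilon/4$.

In both cases, Markov's inequality shows that the error is at most $e_*+\epsilon/2$ with probability at least $\epsilon/5$. Repeat the construction $\lceil5\epsilon^{-1}\log(2/\zeta)\rceil$ times on independent samples. With probability at least $1-\zeta/2$, one of the classifiers has error at most $e_*+\epsilon/2$. By Hoeffding's inequality, a further sample of size $C\epsilon^{-2}\log(1/(\epsilon\zeta))$ estimates all their errors to within $\epsilon/4$, with probability at least $1-\zeta/2$. Return the classifier with the smallest estimated error. The time bounds follow from theorem \ref{thm:algo}.
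\end{proof}

\end{document}
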